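# Hadamard Factors of Square-Root Width for Approximate Gaussian Process Inference at Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank methods for Gaussian processes (GPs) attach about $s$ features to each of $n$ data points, where $s$ is the effective dimension of the kernel matrix. Their time and storage are therefore at least of order $ns$. We show that about $\sqrt s$ numbers per point suffice. For RBF, Matérn and rational quadratic kernels on arbitrary points in $\mathbb R^d$, we construct a $(1\pm\epsilon)$ spectral approximation of $K+\sigma^2I$ from Hadamard products of matrices of rank $\tilde O(\sqrt s)$. Here $\tilde O$ hides polynomial factors in $d$, $1/\epsilon$ and logarithms, including $\log(n/\sigma^2)$. With fast matrix multiplication, the approximation can be applied to a vector in $\tilde O(ns^{0.686})$ arithmetic operations. Constructing it, and using it for approximate solves, log determinants and predictions, takes
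$$\tilde O\big(ns^{0.686}+\min\{s^{2.372},\ ns^{0.686}/\sigma^2\}\big)$$
operations with high probability. No assumption is made on the lengthscales, the radius of the data or the eigenvalue decay. The proof rests on an operator inequality for erasing factors from a product kernel.

## 1 Introduction

Much of the progress in scalable GP inference comes from reducing inference to multiplication with the kernel matrix. The blackbox matrix-matrix (BBMM) framework of Gardner et al. [1] is the leading example. For a model with $m$ inducing points, it lowers the cost per data point from $m^2$ to $m$ per iteration. For exact GPs it relies on a low-rank preconditioner, whose analysis in [1] covers univariate RBF kernels.

Both uses of low rank meet the same limit. General guarantees for low-rank approximation require a rank of at least the order of the *effective dimension*
$$s=\operatorname{tr}\big(K(K+\sigma^2I)^{-1}\big).$$
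Reading an $n\times s$ factor already costs $ns$. In high dimension, or with little noise, $s$ can be any power of $n$ up to $n$ itself.

We go below this cost by using a structure that [1] treats as a modeling convenience: products of kernels. The Hadamard product of two matrices of rank $\sqrt s$ can have rank $s$, yet it is stored in $2n\sqrt s$ numbers. Multiplying it by a single *vector* is a *matrix-matrix* product. The difficulty is to show that a few such products capture every direction of $K$ above the noise, including directions far smaller than its entries, and to find them without first forming $s$ features per point.

Let $\omega\in(2,3]$ be such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations, and let $\gamma=(\omega-1)/2$. One may take $\omega=2.372$ [2], so that $\gamma=0.686$. Our contributions are as follows.

1. We prove an **erasure inequality** for product kernels (Lemma 1). It allows a condition on one thin matrix to control a randomized sketch of all the remaining factors.

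2. For mixtures of products of low-rank kernels, we construct a spectral approximation of $K+\sigma^2I$ that occupies $\tilde O(n\sqrt s)$ numbers and is applied in $\tilde O(ns^\gamma)$ operations (Theorem 1). Apart from its effect on $s$, the noise enters these two bounds only through logarithms. The result extends to RBF, Matérn and rational quadratic kernels on arbitrary data (Theorem 2).

3. We compute the approximation, and carry out inference with it, in $\tilde O(ns^\gamma+\min\{s^\omega,ns^\gamma/\sigma^2\})$ operations. The resulting posterior mean has in-sample Bayes risk within a factor $1+O(\epsilon)$ of the exact one (Theorem 3).

Suppose that $d$, $1/\epsilon$ and $\log(n/\sigma^2)$ are $n^{o(1)}$ and that $s=n^{\Omega(1)}$. The total cost is then polynomially below $ns$ for every such $s$ at constant noise, and at every such noise level if $s\le n^{0.72}$. For example, $s=\sqrt n$ gives $n^{1.343+o(1)}$ in place of $n^{1.5}$.

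## 2 Related Work

**Kernel approximation at the effective dimension** is well developed. Ridge leverage sampling gives Nyström approximations from about $ns$ kernel evaluations [3]. Fourier features [4], tensor sketches [5] and adaptive feature sampling [6] give spectral approximations with about $s$ explicit features, under conditions on the dimension or radius. Preconditioned solvers then take about $ns+s^\omega$ operations; see [7]. Recent fast feature maps [8] still write down every feature. For general kernels accessed through their entries, Fernández et al. [9] prove an $\Omega(ns)$ lower bound for ridge regression. Our algorithm uses the coordinates of the data and so lies outside that model. We know of no published spectral approximation for these kernels that can be applied in $ns^{1-c}\operatorname{poly}(d)$ operations on arbitrary data.

**Density estimation** gives subquadratic kernel matrix-vector products for nonnegative vectors [10, 11], or for arbitrary vectors when the entries of $K$ sum to $O(n)$ [12]. GP inference satisfies neither restriction in general.

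**The tools we borrow** have several sources.

- Our sketch of a product is a sequential version of the recursive sketch of Ahle et al. [5], also known as a tensor train sketch [13, 14]. The oblivious embedding guarantees for such sketches need width at least $s$. We use width $\tilde O(\sqrt s)$.
- Sweeping through factors and retaining dominant directions is the idea behind density matrix renormalization [15] and, for GPs, SKIP [16]. These methods discard the remainder. We randomize it, in the spirit of Hutch++ [17].
- Evaluating many products of two short feature lists by matrix multiplication goes back to work on polynomial evaluation [18].
- Repeatedly halving a regularizer is standard in leverage sampling [19, 6].
- The erasure inequality starts from the reduction criterion for separable quantum states [20]. Its companion trace inequality follows from the majorization theorem of Bapat and Sunder [21].

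## 3 Background

**Notation.** The kernel matrix $K\in\mathbb R^{n\times n}$ is scaled to have unit diagonal. We write $\lambda=\sigma^2$, assume $0<\lambda\le n$, and put $\widehat K=K+\lambda I$. For $X\succeq0$, let
$$s_\lambda(X)=\operatorname{tr}\big(X(X+\lambda I)^{-1}\big).$$
This increases with $X$ in the semidefinite order and decreases with $\lambda$. We set $s=s_\lambda(K)$, so that $1/2\le s\le n$.

The Hadamard product is $\circ$, and ordinary products are evaluated before it. It preserves the semidefinite order when the other factor is positive semidefinite. The matrix $E\odot G$ has rows $e_i\otimes g_i$, where $e_i$ and $g_i$ are the rows of $E$ and $G$. Thus
$$(E\odot G)(E\odot G)^\top=EE^\top\circ GG^\top .$$
We count exact real arithmetic operations. Elementary functions and uniform or Gaussian random draws have unit cost.

**A product mixture** of size $(J,D,\rho)$ is a convex combination of $J$ matrices of the form
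$$K_1\circ\cdots\circ K_D,\qquad K_j=\Phi_j\Phi_j^\top,$$
where each $\Phi_j\in\mathbb R^{n\times\rho}$ is given and has rows of unit length.

**Approximation.** We call $\tilde K\succeq0$ an *$\epsilon$-approximation* of $K$ if
$$\Delta=\widehat K^{-1/2}(\tilde K-K)\widehat K^{-1/2}\quad\text{satisfies}\quad \|\Delta\|\le\epsilon,\qquad|\operatorname{tr}\Delta|\le\epsilon s. \tag{1}$$
The first condition says that $(1-\epsilon)\widehat K\preceq\tilde K+\lambda I\preceq(1+\epsilon)\widehat K$. The second makes the errors in the log determinant and the risk scale with $s$ rather than $n$.

The failure probability is $\delta$. Throughout, $\tilde O$ hides a fixed polynomial in $J$, $D$, $\rho$, $1/\epsilon$, $\log(n/\delta)$ and $\log(n/\lambda)$.

## 4 Gaussian process inference through Hadamard factors

**Required operations.** We seek an approximation of the form
$$\tilde K=\sum_b E_bE_b^\top\circ G_bG_b^\top=\Psi\Psi^\top,\qquad \Psi=[E_b\odot G_b]_b, \tag{2}$$
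with $\tilde O(1)$ terms and $\tilde O(\sqrt s)$ columns in every $E_b$ and $G_b$.

The vector $(E\odot G)^\top v$ lists the entries of $E^\top\operatorname{diag}(v)G$. In the other direction, applying $E\odot G$ to the entries of a matrix $V$ gives the row sums of $EV\circ G$. Cutting the $n$ rows into groups of about $\sqrt s$, both operations cost
$$\tilde O\big((n/\sqrt s)\,s^{\omega/2}\big)=\tilde O(ns^\gamma).$$

**Sketching a product.** Consider one product, and let $C_j=K_{j+1}\circ\cdots\circ K_D$, with $C_D=\mathbf 1\mathbf 1^\top$. A *sketch* of width $m$ is the sequence
$$G_D=\mathbf 1,\qquad G_{l-1}=(\Phi_l\odot G_l)W_l, \tag{3}$$
where each $W_l$ has $m$ columns and independent random entries $\pm m^{-1/2}$. Then $\mathbb E\,G_jG_j^\top=C_j$.

With $m$ near $\sqrt s$, the sketch is generally too narrow to approximate $C_j$. It can still approximate $EE^\top\circ C_j$, provided that the degrees of freedom of this matrix are spread over many directions of $E$.

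**Loads.** To measure that spread, define the *load matrix*
$$M_\lambda(E,C)=E^\top\big[(EE^\top\circ C+\lambda I)^{-1}\circ C\big]E. \tag{4}$$
It is positive semidefinite, and its trace is $s_\lambda(EE^\top\circ C)$. The number $u^\top M_\lambda(E,C)u$ is the share of that effective dimension carried by a unit direction $u$.

The step $W_l$ of the sketch turns out to be accurate when $m$ is large compared with $\sqrt s$ and with the largest load of $E\odot\Phi_{j+1}\odot\cdots\odot\Phi_{l-1}$ against $C_{l-1}$. This matrix has exponentially many columns, and we can modify only $E$. The following lemma removes the intervening factors.

**Lemma 1 (Erasure).** *Let $\Phi$ have rows of unit length. For every $E$, all $C,X\succeq0$ and all $\lambda>0$,*
$$M_\lambda(E\odot\Phi,C)\preceq M_\lambda(E,C)\otimes I,\qquad s_\lambda(X)\le s_\lambda(X\circ\Phi\Phi^\top).$$

By the first inequality, it suffices to bound the small matrices $M_\lambda(E,C_l)$ for $l\ge j$. By the second, each has trace at most $s$ whenever $EE^\top\circ C_j\preceq K$. Each therefore has at most $\sqrt s$ eigenvalues above $\sqrt s$.

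### 4.1 Balancing the loads

Two obstacles remain. Computing a load requires the inverse that we are trying to approximate. Also, deleting an overloaded direction shrinks the kernel, which can raise the loads of the other directions.

We handle both by starting at a large noise level and halving it repeatedly. In each round we remove only *half* of the covariance in the overloaded directions. The regularized kernel then shrinks by at most a factor of two, and the sketch remains accurate enough to measure the next round's loads.

Let $T=\lceil\log_2(n/\lambda)\rceil+1$ and $\lambda_t=2^{T-t}\lambda$. The widths $k$ and $m$ are $\tilde O(\sqrt s)$ and are specified in Appendix A.

> **Algorithm 1: Split$(F,j)$.** Set $E=F$ and let $F'$ be empty. For $t=0,\dots,T-1$:
>
> 1. Draw a fresh sketch (3).
> 2. For $l=j,\dots,D$, draw $z_l\sim\mathcal N\big(0,(EE^\top\circ G_lG_l^\top+\lambda_tI)^{-1}\big)$ and form $Z_l=E^\top\operatorname{diag}(z_l)G_l$.
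> 3. Let $\Sigma=\sum_lZ_lZ_l^\top$. Find $U$ with $k$ orthonormal columns such that $u^\top\Sigma u\le2\operatorname{tr}(\Sigma)/k$ for all unit vectors $u\perp U$.
> 4. Append $EU/\sqrt2$ to $F'$. Replace $E$ by $E\big(I-(1-2^{-1/2})UU^\top\big)$.
>
> Return $(E,F')$.

Step 2 uses only one probe vector for each load matrix. This suffices because a direction with a large load sums many independent Gaussian contributions.

> **Algorithm 2: Sweep**, for a term $c\,K_1\circ\cdots\circ K_D$ of the mixture.
>
> 1. Set $F_0=\sqrt c\,\mathbf 1$, padded with zeros to $Tk$ columns.
> 2. For $j=1,\dots,D-1$, set $(E_j,F_j)=\text{Split}(F_{j-1}\odot\Phi_j,\ j)$. Set $E_D=F_{D-1}\odot\Phi_D$.
> 3. Draw a fresh sketch and return $\sum_{j=1}^DE_jE_j^\top\circ G_jG_j^\top$.

**Runtime and space.** Write
$$\mathcal T=ns^\gamma+\min\{s^\omega,\ ns^\gamma/\lambda\}.$$

**Theorem 1.** *Let $K$ be a product mixture of size $(J,D,\rho)$, let $0<\lambda\le n$, and let $\epsilon,\delta\in(0,1/2]$. There is a randomized algorithm, which is not told $s$, that with probability at least $1-\delta$ uses $\tilde O(\mathcal T)$ operations and returns an $\epsilon$-approximation of the form (2) with $JD$ terms. Moreover:*

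1. *$\tilde K$ is stored in $\tilde O(n\sqrt s)$ numbers.*
2. *A product with $\tilde K$, or a sample from $\mathcal N(0,\tilde K+\lambda I)$, costs $\tilde O(ns^\gamma)$ operations.*
3. *A system in $\tilde K+\lambda I$, or in a principal submatrix of it, can be solved to relative error $\zeta\le1/2$ in the energy norm with $\tilde O(\mathcal T\log(1/\zeta))$ operations and failure probability $\delta$.*

The proof is in Appendices A and B.

## 5 Kernels covered by the construction

Standard radial kernels are product mixtures up to negligible error, however widely the data are spread.

**Theorem 2.** *Let $K$ be the unit-variance kernel matrix of any $n$ points in $\mathbb R^d$, with any lengthscales, for one of the following kernels:*

- *the RBF kernel;*
- *a Matérn kernel with fixed smoothness $\nu>0$;*
- *a rational quadratic kernel with fixed shape $\nu>0$.*

*Then the conclusions of Theorem 1 hold, with $\tilde O(1)$ terms in (2). Here $\tilde O$ hides a fixed polynomial in $d$, $1/\epsilon$, $\log(n/\delta)$ and $\log(n/\lambda)$, and a constant depending on $\nu$.*

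The proof is in Appendix C. Since the points are arbitrary, the theorem also applies to deep kernels once the network outputs have been computed.

## 6 Results for inference

Let $\tilde A=\tilde K+\lambda I$ and $\Gamma=\log|I+K/\lambda|$, so that $\log|\widehat K|=n\log\lambda+\Gamma$. Expectations below refer to the GP model $f\sim\mathcal N(0,K)$, $y\mid f\sim\mathcal N(f,\lambda I)$.

**Theorem 3.** *Every $\epsilon$-approximation with $\epsilon\le1/2$ has the following properties.*

1. ***Solves.*** *For every $y$, $\ \|\tilde A^{-1}y-\widehat K^{-1}y\|_{\widehat K}\le2\epsilon\|\widehat K^{-1}y\|_{\widehat K}$.*
2. ***Log determinant.*** *$\big|\log|I+\tilde K/\lambda|-\Gamma\big|\le4\epsilon s\le4\epsilon\Gamma$.*
3. ***Posterior mean.*** *$\mathbb E\|f-\tilde K\tilde A^{-1}y\|^2\le(1+12\epsilon)\,\mathbb E\|f-K\widehat K^{-1}y\|^2$.*
4. ***Prediction.*** *Divide the $n$ points into training and test points. The approximate predictive covariance of the noisy test labels is within $1\pm\epsilon$ of the exact one in the semidefinite order. The expected divergence $\mathrm{KL}(\text{exact}\,\|\,\text{approximate})$ between the joint predictive distributions is at most $3\epsilon s$.*

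*For the approximations of Theorems 1 and 2, $\tilde O(\mathcal T)$ operations suffice, with probability $1-\delta$, to compute $\log|I+\tilde K/\lambda|$ to relative error $\epsilon$. The same bound gives the approximate model's solve, posterior mean, predictive mean or one predictive sample to inverse polynomial accuracy.*

**Preconditioning.** The matrix $\tilde A$ also preconditions exact solves, with condition number at most $(1+\epsilon)/(1-\epsilon)$. This gives a guarantee for multivariate data and non-RBF kernels of the kind sought in [1], though for a different preconditioner.

## 7 Discussion

For the kernels considered here, $s$ degrees of freedom can be represented by about $\sqrt s$ numbers per data point. The storage bound holds with classical matrix multiplication, while the saving in time needs $\omega<3$. The recently announced bound of $9/4$ on the matrix multiplication exponent [22] would permit any $\gamma>5/8$.

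**Limitations.** The hidden polynomials are large, and we make no claim about practical speed or floating-point behavior. We do not analyze hyperparameter gradients. When $s$ is close to $n$ and the noise is very small, the term $s^\omega$ dominates. In that regime we improve storage and multiplication but not the time for a solve.

**High accuracy.** The dependence on $1/\epsilon$ is unlikely to be improvable to a polylogarithm. At $\lambda=1$ that would give high-precision Gaussian kernel sums in truly subquadratic time in polylogarithmic dimension, contrary to the strong exponential time hypothesis [23].

---

# Supplementary Information

## A Analysis of the sweep

We first assume that a bound $\bar s\in[1,n]$ with $s\le\bar s=\tilde O(s)$ is known. Appendix B.3 removes this assumption. Set
$$\Lambda=\frac{n^2JD\rho}{\lambda\epsilon\delta},\qquad \ell=c_0\log\Lambda,\qquad k=\lceil\sqrt{\bar s}\rceil,\qquad p=\rho Tk,$$
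$$\tau=c_1(D+\rho T)\ell k,\qquad \mu=(T+1)^2\tau,\qquad \eta=\frac{\epsilon}{2JD(T+1)^2},\qquad m=\Big\lceil\frac{80\ell^2D^2\mu}{\eta^2}\Big\rceil .$$
Here $c_1$, and then $c_0$, are sufficiently large absolute constants. Every input to Split has $p$ columns. We have $p,m=\tilde O(\sqrt s)$, $\ \bar s\le\mu^2$ and $\eta\mu\le\tau/2$.

We write *whp* for a failure probability at most $(\Lambda\ell)^{O(1)}e^{-\ell}$, with an absolute exponent. Only $(\Lambda\ell)^{O(1)}$ such events are used, so their total failure probability is at most $\delta$ when $c_0$ is large.

The proof uses three lemmas. Lemmas 2 and 3 are proved in Appendix D, and Lemma 4 in Appendix B.1.

**Lemma 2 (Sketching).** *Fix $j$, $\lambda'>0$, and matrices $N\succeq0$, $Y$ and $E$ that are independent of the sketch (3). Each of the following holds whp.*

*(a) $\mathbf 1^\top(N\circ G_jG_j^\top)\mathbf 1$ is within a factor $1\pm\eta$ of $\mathbf 1^\top(N\circ C_j)\mathbf 1$.*

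*(b) If $S=Y^\top(N\circ C_j)Y$ has $\|S\|\le\mu$ and $\operatorname{tr}S\le\mu^2$, then*
$$\|Y^\top(N\circ G_jG_j^\top)Y-S\|\le\eta\mu.$$

*(c) If $\|M_{\lambda'}(E,C_l)\|\le\mu$ for all $l\ge j$, and $s_{\lambda'}(EE^\top\circ C_j)\le\mu^2$, then*
$$\pm\big(EE^\top\circ G_jG_j^\top-EE^\top\circ C_j\big)\preceq\eta\,(EE^\top\circ C_j+\lambda'I).$$

**Lemma 3 (One probe).** *Let $E$ have $p$ columns and let $\tilde M=M_{\lambda'}(E,GG^\top)$. Let $z\sim\mathcal N(0,(EE^\top\circ GG^\top+\lambda'I)^{-1})$ and $Z=E^\top\operatorname{diag}(z)G$. Then whp, simultaneously for all unit vectors $u$,*
$$\|Z\|_F\le\sqrt{\operatorname{tr}\tilde M}+O(\sqrt\ell),\qquad \sqrt{u^\top\tilde Mu}\le\|Z^\top u\|+O(\sqrt{p\ell}).$$
*The same holds if $z$ is computed with relative error $1/n$ in the energy norm.*

**Lemma 4 (Solves).** *Let $\Psi$ have the form in (2), with $\tilde O(1)$ terms, factors of width $\tilde O(\sqrt s)$, and rows of squared norm at most $2$. For $\lambda'\ge\lambda$, a system in $\Psi\Psi^\top+\lambda'I$ can be solved whp to relative energy error $\zeta\le1/2$ in $\tilde O(\mathcal T\log(1/\zeta))$ operations.*

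### Proof of Theorem 1

**The decomposition is exact.** Put $\Pi=UU^\top$ and $R=I-(1-2^{-1/2})\Pi$. Since $R^2=I-\Pi/2$, step 4 of Split preserves $EE^\top+F'F'^\top$. By induction, each term of the mixture equals
$$\sum_{i\le j}E_iE_i^\top\circ C_i+F_jF_j^\top\circ C_j\qquad(0\le j<D),$$
and hence equals $\sum_{j=1}^DE_jE_j^\top\circ C_j$.

In particular, every $E$ that occurs during Split$(\cdot,j)$ satisfies $EE^\top\circ C_j\preceq K$. Its rows therefore have norm at most one. By Lemma 1, for all $l\ge j$ and all $t$,
$$\operatorname{tr}M_{\lambda_t}(E,C_l)=s_{\lambda_t}(EE^\top\circ C_l)\le s_\lambda(EE^\top\circ C_j)\le\bar s. \tag{5}$$

**The loads stay bounded.** Let $E^{(t)}$ be the value of $E$ after $t$ rounds. We claim that whp
$$\|M_{\lambda_t}(E^{(t)},C_l)\|^{1/2}\le(t+1)\sqrt\tau\qquad(j\le l\le D,\ \ 0\le t\le T). \tag{6}$$
For $t=0$, the trace of the load matrix is at most $n/\lambda_0\le1$.

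Assume (6) for some $t<T$, and condition on $E=E^{(t)}$. The sketch drawn in this round is independent of $E$. Fix $l\ge j$ and write
$$A=EE^\top\circ C_l+\lambda_tI,\qquad A'=EE^\top\circ G_lG_l^\top+\lambda_tI,$$
$$M=M_{\lambda_t}(E,C_l),\qquad \tilde M=M_{\lambda_t}(E,G_lG_l^\top).$$
By (5) and (6), Lemma 2(c) applies at index $l$ and gives $A/2\preceq A'\preceq2A$. Lemma 2(b), with $N=A^{-1}$ and $Y=E$, then gives
$$M\preceq E^\top(A^{-1}\circ G_lG_l^\top)E+\eta\mu I\preceq2\tilde M+\tfrac\tau2I. \tag{7}$$
Lemma 2(a), with $N=A^{-1}\circ EE^\top$, gives
$$\operatorname{tr}\tilde M\le2\operatorname{tr}\big(E^\top(A^{-1}\circ G_lG_l^\top)E\big)\le4\bar s.$$
This holds for every $l$, so Lemma 3 yields $\operatorname{tr}\Sigma=O(D(\bar s+\ell))$. For a unit vector $u\perp U$, step 3 and Lemma 3 now give
$$u^\top\tilde Mu\le2\|Z_l^\top u\|^2+O(p\ell)\le\frac{4\operatorname{tr}\Sigma}{k}+O(p\ell)=O\big((D+\rho T)\ell k\big)\le\frac\tau4 .$$
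Together with (7), this shows that $\|M^{1/2}(I-\Pi)\|\le\sqrt\tau$.

The next regularized kernel satisfies $ER^2E^\top\circ C_l+\lambda_{t+1}I\succeq A/2$. Therefore
$$M_{\lambda_{t+1}}(ER,C_l)\preceq2RMR.$$
Since $\sqrt2R=I+(\sqrt2-1)(I-\Pi)$,
$$\|M_{\lambda_{t+1}}(ER,C_l)\|^{1/2}\le\|M^{1/2}\|+\|M^{1/2}(I-\Pi)\|\le(t+2)\sqrt\tau .$$
This proves (6).

**The output is accurate.** At $t=T$, (5) and (6) are the hypotheses of Lemma 2(c) for $E_j$ at noise $\lambda$. The final sketch is independent of all the $E_j$, and the term $j=D$ is exact. Summing over $j$ and over the mixture gives
$$\pm(\tilde K-K)\preceq\eta(K+JD\lambda I)\preceq\epsilon\widehat K .$$
For any $N\succeq0$ fixed in advance, apply Lemma 2(a) to each $N\circ E_jE_j^\top$ and sum. This gives
$$|\operatorname{tr}N(\tilde K-K)|\le\eta\operatorname{tr}(NK). \tag{8}$$
The choice $N=\widehat K^{-1}$ completes (1).

**Cost.** There are $\tilde O(1)$ rounds in total. Computing a sketch, a matrix $Z_l$ or an update of $E$ costs $\tilde O(ns^\gamma)$.

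Apply Lemma 2(a) with $N$ having a single nonzero diagonal entry. It shows that every row of every $G_l$ has squared norm in $[1/2,2]$. Lemma 4 therefore applies to $\Psi=E\odot G_l$ and to the final $\Psi$. To sample $z_l$, solve
$$(\Psi\Psi^\top+\lambda_tI)z_l=\Psi g_1+\sqrt{\lambda_t}\,g_2$$
with standard Gaussian vectors $g_1,g_2$. This costs $\tilde O(\mathcal T)$.

For step 3, reduce $\Sigma$ to tridiagonal form by Householder reflections. Let $U$ contain the basis vectors belonging to the $k$ largest diagonal entries. The other diagonal entries are at most $\operatorname{tr}(\Sigma)/k$. A positive semidefinite tridiagonal matrix is at most twice its diagonal part, because reversing the signs of its off-diagonal entries is an orthogonal similarity. So $U$ has the required property. The cost is $\tilde O(s^{3/2})\le\tilde O(ns^\gamma)$.

Items 1 and 2 of the theorem follow from (2), using $\Psi g_1+\sqrt\lambda g_2$ for sampling. Item 3 is Lemma 4. For a principal submatrix, set the unused rows of the $E_b$ to zero. ∎

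## B Runtime analysis and inference terms

### B.1 Proof of Lemma 4

Let $A=\Psi\Psi^\top+\lambda'I$. We give two solvers for $Ax=b$ and use the cheaper one.

**Block coordinate descent** (compare [24]). Start from $x=0$. Repeatedly choose a uniformly random set $S$ of $k$ indices, and add $A_{SS}^{-1}(b-Ax)_S$ to $x_S$.

Let $e=A^{-1}b-x$ and $\kappa=1+2/\lambda'$. The step minimizes the energy error over the coordinates in $S$. It therefore reduces $\|e\|_A^2$ at least as much as adding $e_S/\kappa$ would, namely by
$$2\kappa^{-1}e_S^\top(Ae)_S-\kappa^{-2}e_S^\top A_{SS}e_S .$$
An index lies in $S$ with probability $\pi_1=k/n$, and a pair of distinct indices with probability $\pi_2\le\pi_1$. Since $\sum_iA_{ii}e_i^2\le\kappa\|e\|_A^2$,
$$\mathbb E\,e_S^\top A_{SS}e_S=\pi_2\|e\|_A^2+(\pi_1-\pi_2)\sum_iA_{ii}e_i^2\le\pi_1\kappa\|e\|_A^2 .$$
Thus $\mathbb E\|e\|_A^2$ contracts by a factor $1-\pi_1/\kappa$ per step. By Markov's inequality, $\tilde O((n\kappa/k)\log(1/\zeta))$ steps suffice.

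Maintain the vector $\Psi^\top x$. Each step then needs one product with the rows $S$ of $\Psi$, one with their transpose, and the formation and inversion of $A_{SS}$. By (2), all of these cost $\tilde O(k^\omega)$. The total is $\tilde O(ns^\gamma(1+1/\lambda)\log(1/\zeta))$.

**Row sampling** (following [19]). Let $\Psi$ have $r=\tilde O(s)$ columns and rows $\psi_i$, and put $S_a=\Psi^\top\Psi+aI$. We construct $B_a$ with $S_a/2\preceq B_a\preceq2S_a$ for $a=2^i\lambda'$, in decreasing order of $i$. For $a\ge2n$, take $B_a=aI$.

Given a Cholesky factorization $B_{2a}=L L^\top$, multiply $\Psi L^{-\top}$ by $O(\ell)$ Gaussian vectors. The row norms of the result determine every score $\psi_i^\top S_a^{-1}\psi_i$ within an absolute constant factor, whp. These scores sum to at most $r$.

Sample $O(r\ell)$ rows with probabilities proportional to the estimates. Form the resulting unbiased estimate of $\Psi^\top\Psi$ and add $aI$. After conjugation by $S_a^{-1/2}$, each sampled term has norm at most a small constant times $1/\ell$. The Bernstein inequality stated in Appendix D shows that the result is a valid $B_a$ whp.

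Each of the $O(T)$ levels costs $\tilde O(ns^\gamma+s^\omega)$. Finally, use
$$A^{-1}b=\big(b-\Psi S_{\lambda'}^{-1}\Psi^\top b\big)/\lambda'$$
and solve the inner system by conjugate gradients preconditioned with $B_{\lambda'}$. Converting between the two energy norms loses a fixed power of $1+2n/\lambda'$, so $O(T+\log(1/\zeta))$ iterations suffice. ∎

### B.2 Proof of Theorem 3

The matrix $\Delta$ is a difference of positive semidefinite matrices with traces at most $(1+\epsilon)s$ and $s$. Its nuclear norm is therefore at most $3s$, and
$$\|\Delta\|_F^2\le3\epsilon s. \tag{9}$$
Let $\Delta'=(I+\Delta)^{-1}-I$. Then $\|\Delta'\|\le2\epsilon$ and $\|\Delta'\|_F^2\le12\epsilon s$. Also
$$\tilde A^{-1}-\widehat K^{-1}=\widehat K^{-1/2}\Delta'\widehat K^{-1/2},$$
which proves item 1.

For item 2, the difference of the log determinants is $\operatorname{tr}\log(I+\Delta)$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, its absolute value is at most $4\epsilon s$. The inequality $x/(1+x)\le\log(1+x)$ gives $s\le\Gamma$.

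For item 3, the exact posterior mean has risk $\operatorname{tr}(K-K\widehat K^{-1}K)=\lambda s$. The two means differ by $\lambda(\tilde A^{-1}-\widehat K^{-1})y$, whose expected squared norm is
$$\lambda^2\|\widehat K^{-1/2}\Delta'\|_F^2\le12\epsilon\lambda s.$$
This difference is a function of $y$, so it is orthogonal in expectation to the error of the exact posterior mean.

For item 4, predictive covariances are Schur complements, which are monotone and homogeneous. If $x_i$ are the eigenvalues of $\Delta$, then
$$\mathrm{KL}\big(\mathcal N(0,\widehat K)\,\|\,\mathcal N(0,\tilde A)\big)=\frac12\sum_i\Big(\frac1{1+x_i}-1+\log(1+x_i)\Big)\le\sum_ix_i^2 .$$
The chain rule for KL divergence and (9) give the claim.

**Computation.** Each mean needs one solve and one product. For a predictive sample, draw $y'\sim\mathcal N(0,\tilde A)$. Add to its test coordinates the predictive mean computed from the training coordinates of $y-y'$.

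For the log determinant, use the telescoping identity
$$\log(1+x)=\sum_{a\ge0}\log\frac{1+2^{-a}x}{1+2^{-a-1}x}=\sum_{a\ge0}\sum_{b\ge1}\frac1b\Big(\frac{x}{2(x+2^a)}\Big)^b .$$
On $0\le x\le2n/\lambda$, keeping $a=O(\log(2n/(\lambda\epsilon)))$ and $b=O(\log(1/\epsilon))$ gives relative error at most $\epsilon/4$. Applying the truncated sum at $\tilde K/\lambda$ to a vector takes $\tilde O(1)$ solves with the matrices $\tilde K+2^a\lambda I$.

For a positive semidefinite matrix, $O(\ell/\epsilon^2)$ Gaussian probes estimate the trace within a factor $1\pm\epsilon/4$ whp [25]. Since $\operatorname{tr}\tilde K\ge n/2$, the target is at least $\log(3/2)$. Solves with accuracy $\Lambda^{-O(1)}$ are therefore enough. ∎

### B.3 Finding the effective dimension

Write $\Gamma_a=\log|I+K/a|$. The inequality $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$ gives, for $a\ge\lambda$,
$$s_a(K)\le\Gamma_a\le(1+\log(1+n/\lambda))\,s .$$
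Run the construction at the noise levels $a=2^i\lambda\le n$, in decreasing order. At the first level $a>n/2$, so $\bar s=\min\{n,2\}$ is valid.

Given a valid bound at level $a$, Theorem 3 with accuracy $1/20$ provides an estimate $\hat\Gamma\in[\Gamma_a/2,2\Gamma_a]$. Since $s_{a/2}(K)\le2s_a(K)\le4\hat\Gamma$, the bound $\bar s=\min\{n,\lceil4\hat\Gamma\rceil\}$ is valid at the next level. It is also $\tilde O(s)$. There are $O(T)$ levels, and the last is run with the requested $\epsilon$. ∎

## C Radial kernels as product mixtures

We prove Theorem 2 by constructing a product mixture $K'$ whose entries are within $\xi=\epsilon\lambda/(8n^2)$ of those of $K$. Absorb the lengthscales into the coordinates.

**The RBF kernel.** For a positive integer $q$, let $g(t)=e^{-t^2/(2q)}$. The RBF kernel is a product of $dq$ factors, with $q$ copies of $g(x_a-x'_a)$ for each coordinate $a$.

For each factor, independently choose a period $P$ with $1/P$ uniform on $[1/(40q),1/(20q)]$. Poisson summation gives
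$$\sum_{i\in\mathbb Z}g(t-iP)=\frac{\sqrt{2\pi q}}P\sum_{b\in\mathbb Z}e^{-2\pi^2qb^2/P^2}\cos(2\pi bt/P).$$
The left side is $g(\operatorname{dist}(t,P\mathbb Z))+O(e^{-q})$. On the right, the coefficients with $|b|>10q$ are at most $e^{-|b|/10}$, so they sum to $O(e^{-q})$.

Drop those terms and normalize the value at zero to one. The remaining coefficients are positive. The result is therefore a kernel with unit diagonal and $20q+1$ explicit sine and cosine features. It equals $g(\operatorname{dist}(t,P\mathbb Z))+O(e^{-q})$ uniformly in $t$.

Fix a pair of points. If all their coordinate differences satisfy $|t|\le10q$, then $\operatorname{dist}(t,P\mathbb Z)=|t|$ in every factor. The product then has error $O(dqe^{-q})$.

Otherwise some coordinate difference has $|t|>10q$. For each of its $q$ factors, $t/P$ is uniform on an interval of length greater than $1/4$. It lies within $1/20$ of an integer with probability at most $2/5$. So, except with probability $2^{-q}$, one of these factors has $\operatorname{dist}(t,P\mathbb Z)\ge q$. The approximate and exact entries are then both $O(e^{-q/2})$.

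A union bound over pairs shows that $q=O(\log(nd/(\xi\delta)))$ suffices. This gives $D=dq$ and $\rho=20q+1$.

**Matérn and rational quadratic kernels.** As functions of the distance $r$, these kernels are
$$\frac{\nu^\nu}{\int_0^\infty v^{\nu-1}e^{-v}\,dv}\int_{\mathbb R}\exp(\nu u-\nu e^u)\,\exp(-e^{\mp u}r^2/2)\,du,$$
with the upper sign for Matérn. On the strip $|\operatorname{Im}u|\le\pi/3$, the integrand is analytic. Uniformly in $r$, its modulus is at most $\exp(\nu x-\nu e^x/2)$, where $x=\operatorname{Re}u$.

We use the following fact [26, Theorem 5.1]. If a function is analytic and decays uniformly in a strip of half-width $a$, and its modulus has integral at most $B$ on each horizontal line, then the trapezoidal rule with step $h$ has error at most $2B/(e^{2\pi a/h}-1)$.

Take $1/h=O_\nu(\log(1/\xi))$ and keep the nodes with $|u|=O_\nu(\log(1/\xi))$. The weights are positive, and the case $r=0$ shows that they sum to nearly one. After normalization, we obtain a convex combination of $J=O_\nu(\log^2(1/\xi))$ RBF kernels with uniform error $\xi/2$. Approximate each as above, with error $\xi/2$ and failure probability $\delta/(2J)$.

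**Transferring the guarantee.** We have $\|K'-K\|\le\epsilon\lambda/(8n)$. Hence
$$s_\lambda(K')\le s+1,\qquad |\operatorname{tr}\widehat K^{-1}(K'-K)|\le\epsilon/8\le\epsilon s/4.$$
Apply Theorem 1 to $K'$ with accuracy $\epsilon/4$ and failure probability $\delta/2$, using (8) with $N=\widehat K^{-1}$. The triangle inequality gives both parts of (1) for $K$. ∎

## D Proofs of lemmas

We use two inequalities from [27, Theorems 4.1.1 and 6.1.1], stated for matrices with at most $n$ rows and columns.

- **Rademacher series.** If $\|\sum_vQ_v^\top Q_v\|$ and $\|\sum_vQ_vQ_v^\top\|$ are at most $\alpha$, then for independent random signs, $\Pr[\|\sum_v\pm Q_v\|\ge x]\le2ne^{-x^2/(2\alpha)}$.
- **Bernstein.** If the $X_u$ are independent, symmetric and centered, with $\|X_u\|\le b$ and $\|\sum_u\mathbb EX_u^2\|\le v$, then $\Pr[\|\sum_uX_u\|\ge x]\le2n\exp\big(-\frac{x^2/2}{v+bx/3}\big)$.

### D.1 Proof of Lemma 1

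Write $C=BB^\top$ and $h(x)=x/(x+\lambda)$. For $\Psi=E\odot B$,
$$h(\Psi^\top\Psi)=\Psi^\top(\Psi\Psi^\top+\lambda I)^{-1}\Psi .$$
Expanding the entries shows that $M_\lambda(E,C)$ is the partial trace of this matrix over the column index of $B$.

Let $e_i,\phi_i,b_i$ be the rows of $E,\Phi,B$. Since $\phi_i\phi_i^\top\preceq I$,
$$\sum_ie_ie_i^\top\otimes\phi_i\phi_i^\top\otimes b_ib_i^\top\ \preceq\ \sum_ie_ie_i^\top\otimes I\otimes b_ib_i^\top .$$
The function $h(x)=1-\lambda/(x+\lambda)$ is operator monotone, and partial traces preserve the semidefinite order. Apply $h$ to both sides and trace out the third factor. The left side becomes $M_\lambda(E\odot\Phi,C)$. On the right, $h$ leaves the identity factor unchanged, so we obtain $M_\lambda(E,C)\otimes I$.

For the second inequality, let $(x_a,u_a)$ and $(y_b,v_b)$ be orthonormal eigenpairs of $X$ and $X\circ\Phi\Phi^\top$. Then
$$y_b=\sum_aw_{ba}x_a,\qquad w_{ba}=v_b^\top(u_au_a^\top\circ\Phi\Phi^\top)v_b\ge0 .$$
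Because $\Phi\Phi^\top$ has unit diagonal, every row and column of $(w_{ba})$ sums to one. Concavity of $h$ gives $\sum_bh(y_b)\ge\sum_ah(x_a)$. ∎

### D.2 Proof of Lemma 2

We first analyze one step of the sketch. Put $\theta=\eta/(2D)$, so that $m\ge20\ell^2\mu/\theta^2$.

**Lemma 5.** *Let $X,Y,B$ be fixed matrices with $n$ rows, where $B$ has $q\le\rho m$ columns. Suppose that*
$$\|Y^\top(XX^\top\circ BB^\top)Y\|\le\beta,\qquad\|X^\top(YY^\top\circ BB^\top)X\|\le\mu\beta . \tag{10}$$
*Let $W$ be a $q\times m$ matrix of independent random entries $\pm m^{-1/2}$. Then whp, replacing $B$ by $BW$ changes the first matrix in (10) by at most $\theta\beta$ in norm.*

*Proof.* Let $Q_v=X^\top\operatorname{diag}(B_{:,v})Y$. The two matrices in (10) are $S=\sum_vQ_v^\top Q_v$ and $\sum_vQ_vQ_v^\top$. If $\beta=0$, all $Q_v$ vanish and there is nothing to prove. By restricting to the ranges of $X^\top$ and $Y^\top$, we may assume that the $Q_v$ have at most $n$ rows and columns.

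After the replacement, $S$ becomes the average of $m$ independent copies of
$$V=\Big(\sum_v\pm Q_v\Big)^\top\Big(\sum_v\pm Q_v\Big),$$
with the same signs in both factors. We have $\mathbb EV=S$, and $\|V\|\le q\beta$ always. Put $b=2\mu\beta\ell$. The Rademacher bound gives $\Pr[\|V\|>b]\le2ne^{-\ell}$.

Let $V'=V\,1\{\|V\|\le b\}$. Whp, this truncation changes none of the $m$ copies. It changes the mean by at most $2nq\beta e^{-\ell}\le\theta\beta/2$. Moreover, $\|V'-\mathbb EV'\|\le b$ and $\mathbb EV'^2\preceq bS$. By Bernstein's inequality, the truncated average differs from its mean by more than $\theta\beta/2$ with probability at most
$$2n\exp\big(-m\theta^2\beta/(10b)\big)\le2ne^{-\ell}.\qquad∎$$

The two matrices in (10) are positive semidefinite and have the same trace. We use this fact in parts (a) and (b).

For $j\le l\le D$, define the partly sketched kernel
$$H_l=K_{j+1}\circ\cdots\circ K_l\circ G_lG_l^\top .$$
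Thus $H_D=C_j$ and $H_j=G_jG_j^\top$. For $l>j$, put $B_l=\Phi_l\odot G_l$ and $L_l=K_{j+1}\circ\cdots\circ K_{l-1}$, where an empty product is $\mathbf 1\mathbf 1^\top$. Then
$$H_l=L_l\circ B_lB_l^\top,\qquad H_{l-1}=L_l\circ(B_lW_l)(B_lW_l)^\top .$$
In each part, we apply Lemma 5 with $B=B_l$ for $l=D,\dots,j+1$, conditioning on $W_{l+1},\dots,W_D$.

**(a)** Take $Y=\mathbf 1$ and $XX^\top=N\circ L_l$. Let $\beta=\mathbf 1^\top(N\circ H_l)\mathbf 1$. Both matrices in (10) have trace $\beta$, so the hypotheses hold. Each step changes this scalar by a factor $1\pm\theta$. The conclusion of (a) therefore holds with any $H_l$ in place of $G_jG_j^\top$.

**(b)** Apply the preceding argument to $N\circ YY^\top$. It shows that $Y^\top(N\circ H_l)Y$ has trace at most $2\mu^2$ for every $l$. Suppose inductively that its norm is at most $2\mu$. Then (10) holds with $XX^\top=N\circ L_l$ and $\beta=2\mu$, since the norm of the second matrix is at most its trace. The step changes the matrix by at most $\eta\mu/D$. These changes sum to at most $\eta\mu$, which maintains the induction and proves (b).

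**(c)** Let $A=EE^\top\circ C_j+\lambda'I$. At step $l$, take
$$Y=A^{-1/2},\qquad X=E\odot\Phi_{j+1}\odot\cdots\odot\Phi_{l-1}.$$
Since $XX^\top\circ C_{l-1}=EE^\top\circ C_j$, we have
$$X^\top(A^{-1}\circ K_l\circ C_l)X=M_{\lambda'}(X,C_{l-1}).$$
The trace of this matrix is $s_{\lambda'}(EE^\top\circ C_j)\le\mu^2$. By the erasure inequality, its norm is at most $\|M_{\lambda'}(E,C_{l-1})\|\le\mu$.

Apply part (b) at index $l$, with $N=A^{-1}\circ K_l$ and with $X$ as the outer matrix. It gives, whp,
$$\|X^\top(A^{-1}\circ B_lB_l^\top)X\|\le2\mu .$$
This event depends only on $W_{l+1},\dots,W_D$. It is the second condition in (10) with $\beta=2$.

The first matrix in (10) is $A^{-1/2}(EE^\top\circ H_l)A^{-1/2}$, which has norm at most one when $l=D$. While its norm is at most two, Lemma 5 bounds each change by $\eta/D$. By induction the norm stays at most $1+\eta$, and the total change is at most $\eta$. Conjugating by $A^{1/2}$ proves (c). ∎

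### D.3 Proof of Lemma 3

Let $\Psi=E\odot G$ and $A=\Psi\Psi^\top+\lambda'I$, and write $z=A^{-1/2}g$ with $g$ standard Gaussian. A $1$-Lipschitz function of $g$ has variance at most one. It deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/2}$. In particular, $\|g\|\le\sqrt n+\sqrt{2\ell}$ whp.

We have $\|Z\|_F=\|\Psi^\top A^{-1/2}g\|$. The matrix $\Psi^\top A^{-1/2}$ is a contraction with squared Frobenius norm $\operatorname{tr}\tilde M$. This proves the first bound.

Next, $Z^\top u=\Xi_ug$, where $\Xi_u=G^\top\operatorname{diag}(Eu)A^{-1/2}$ is linear in $u$. Since $Euu^\top E^\top\circ GG^\top\preceq\|u\|^2A$,
$$\|\Xi_u\|\le\|u\|,\qquad\text{and also}\qquad\|\Xi_u\|_F^2=u^\top\tilde Mu .$$
For a fixed unit vector $u$, it follows that
$$\Pr\big[\|\Xi_ug\|<\|\Xi_u\|_F-1-2\sqrt{p\ell}\,\big]\le e^{-2p\ell}.$$
Take a union bound over a $1/n$-net of the unit sphere with at most $(3n)^p\le e^{p\ell}$ points. The functions $u\mapsto\|\Xi_u\|_F$ and $u\mapsto\|\Xi_ug\|$ have Lipschitz constants at most $\sqrt n$ and $\|g\|$. Passing from the net to the sphere therefore adds $O(\sqrt\ell)$, which proves the second bound.

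Finally, suppose that $\|\hat z-z\|_A\le\|z\|_A/n=\|g\|/n$. Using $\hat z$ changes $Z$ in Frobenius norm by $\|\Psi^\top(\hat z-z)\|\le\|g\|/n=O(\sqrt\ell)$, so both bounds persist. ∎
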